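# Nearly optimal bootstrap approximations for the Cramér–von Mises statistic of an arbitrary copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bücher and Dette (2010) compared three bootstrap approximations for the empirical copula process and found by simulation that the one which estimates the partial derivatives of the copula performs best. We show that for the Cramér–von Mises statistic the worst-case ranking is the reverse. Errors are measured in the bounded Lipschitz distance, and multipliers are assumed to have an exponential moment. The resampling bootstrap, and the direct multiplier bootstrap with multipliers whose standard deviation equals their mean, estimate the law of the statistic with error $n^{-1/2}$ up to logarithms, uniformly over all copulas of a fixed dimension. No estimator has a worst-case error of smaller order than $n^{-1/2}$. In contrast, already for bivariate copulas with a continuous positive density, the partial derivatives method is not uniformly consistent and can converge arbitrarily slowly, whichever bounded derivative estimators are used. The same is true of the direct method when standard deviation and mean differ.

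## 1 Introduction

The empirical copula process $\alpha_n=\sqrt n(C_n-C)$ has a Gaussian limit if the copula $C$ is smooth, and this limit involves the partial derivatives of $C$. Inference is therefore usually based on a bootstrap. Fermanian, Radulović and Wegkamp (2004) studied resampling. Rémillard and Scaillet (2009) combined multipliers with estimates of the derivatives. Bücher and Dette (2010) introduced a direct multiplier method which needs no such estimates, and proved its consistency. In their simulations, which include the quantiles of $L_n=\int\alpha_n^2(u)\,du$, the method with estimated derivatives was nevertheless the most accurate.

The smoothness assumptions behind these procedures were relaxed by Segers (2012) and Bücher and Volgushev (2013). Bücher, Segers and Volgushev (2014) obtained limits in $L^p$ when the derivatives are continuous outside a null set. These results concern a fixed copula and give no rate for the bootstrap. The usual quantitative tool is Stute's linearization of $\alpha_n$, which requires second derivatives and has a remainder of order $n^{-1/4}$ up to logarithms [see Stute (1984), Segers (2012) and Bücher and Pakzad (2024)]. Later comparisons of accuracy, such as Kojadinovic and Stemikovskaya (2019), are again numerical. We know of no earlier bound for the bootstrap law of $L_n$ that is uniform over all copulas, and of no lower bound.

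This note determines, up to logarithms, how well the law of $L_n$ can be estimated, and which of the three methods attain this accuracy. The minimax rate over all copulas is $n^{-1/2}$, the same as in a smooth one-parameter family. It is attained by resampling. Among direct methods whose multipliers have an exponential moment, it is attained if their mean $\mu$ equals their standard deviation $\tau$, and in the bivariate case only then. This condition is invisible in the consistency theorem of Bücher and Dette (2010), which holds for every ratio $\tau/\mu$. We also construct bivariate copulas under which the law of $L_n$ is far from every infinitely divisible law. The partial derivatives method always produces a nearly infinitely divisible law, so better derivative estimators cannot repair it.

Section 2 introduces the procedures and gives the upper bound. Section 3 contains the lower bounds. Two propositions used in both sections are proved in Section 4.

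## 2 The three bootstrap approximations and a uniform upper bound

Fix $d\ge2$. For data with continuous margins all procedures depend only on the ranks. We may therefore assume that the observations $U_1,\dots,U_n$ are independent with distribution function $C$. Distribution functions are defined on $\mathbb R^d$ and identified with their measures. For a function $f$ on $[0,1]^d$ let $f_p(t)=f(1,\dots,t,\dots,1)$ be its $p$th margin, and for $H:[0,1]\to\mathbb R$ let $H^-(s)=\inf\{t\in[0,1]:H(t)\ge s\}$.

Let $F_n$ be the empirical distribution function and put $F_n^*(x)=n^{-1}\sum_i w_i\mathbb I\{U_i\le x\}$. The weights are independent of the data and of one of two kinds.

* **Resampling (res).** Here $w_i=\#\{l:J_l=i\}$, where $J_1,\dots,J_n$ are independent and uniform on $\{1,\dots,n\}$. We set $\lambda=1$.
* **Direct multipliers (dm).** Here $w_i=\xi_i/\bar\xi_n$, with $w_i=1$ if $\bar\xi_n=0$. The $\xi_i\ge0$ are i.i.d. with mean $\mu$, variance $\tau^2>0$ and $\mathbb Ee^{t\xi_1}<\infty$ for some $t>0$. We set $\lambda=\tau/\mu$, and rescale so that $\mu=1$.

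Define
$$C_n(u)=F_n\big(F_{n1}^-(u_1),\dots,F_{nd}^-(u_d)\big),$$
and let $C_n^+$ be obtained from $F_n^*$ in the same way. The statistic and its bootstrap version are
$$L_n=n\int_{[0,1]^d}(C_n-C)^2\,du,\qquad L_n^*=\frac n{\lambda^2}\int_{[0,1]^d}(C_n^+-C_n)^2\,du .$$
We also write $B_n=\sqrt n(F_n-C)$ and $B_n^*=\sqrt n(F_n^*-F_n)$.

The **partial derivatives multiplier method (pdm)** uses the multiplier weights, the process $\beta_n(u)=\lambda^{-1}B_n^*(F_{n1}^-(u_1),\dots,F_{nd}^-(u_d))$ and the statistic
$$L_n^{pdm}=\int\Big(\beta_n(u)-\sum_{p=1}^d\widehat{\partial_pC}(u)\,\beta_{np}(u_p)\Big)^2du. \tag{1}$$
We allow the $\widehat{\partial_pC}$ to be any measurable functions of $u$ and the data which are bounded by a constant independent of $n$. This covers finite differences with bandwidth $n^{-1/2}$, every estimator truncated to $[0,1]$, and the true derivatives.

Let $P_n(C)$ be the law of $L_n$, and let $P_n^*$ and $P_n^{pdm}$ be the conditional laws of $L_n^*$ and $L_n^{pdm}$ given the data. The risk of an estimator $\hat P$ is
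$$\mathcal R_n(\hat P,C)=\mathbb E\,\Delta\big(\hat P,P_n(C)\big),\qquad \Delta(P,Q)=\sup_h\Big|\int h\,d(P-Q)\Big|,$$
where $h$ ranges over the $1$-Lipschitz functions bounded by $1$.

We write $X\prec a_n$, or $X=O_\prec(a_n)$, if
$$\|X\|_q\le Kq^Ka_n\qquad\text{for all } n\ge8,\ q\ge\log n .$$
Here $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm, and $K$ denotes constants depending only on $d$ and the law of the multipliers, **not on $C$**. The relation is preserved by sums, products and maxima of polynomially many variables. It implies $\mathbb P(|X|>K(\log n)^Ka_n)\le n^{-2}$.

Our argument does not linearize $C$. For bounded measurable $f$ on $[0,1]^d$ define
$$A_nf(x)=f(x)-\sqrt n\Big\{C\Big(x_1+\frac{f_1(x_1)}{\sqrt n},\dots,x_d+\frac{f_d(x_d)}{\sqrt n}\Big)-C(x)\Big\},\qquad \Psi_n(f)=\int(A_nf)^2dx .$$
Clearly $A_n0=0$, and since copulas are Lipschitz,
$$\|A_nf-A_ng\|_\infty\le(d+1)\|f-g\|_\infty . \tag{2}$$
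The following representation is the main step. Its second part holds although the bootstrap integrand contains an additional noise term, whose natural size is $n^{-1/4}$.

**Proposition 2.1.** *For every copula and both kinds of weights,*
$$L_n-\Psi_n(B_n)\prec n^{-1/2},\qquad \lambda^2L_n^*-\Psi_n(B_n^*)\prec n^{-1/2}.$$

A $C$-Brownian bridge is a continuous centered Gaussian field with covariance $C(x\wedge y)-C(x)C(y)$.

**Proposition 2.2.** *On an extension of the probability space there are $C$-Brownian bridges $\mathbb B$ and $\mathbb B^*$, with $\mathbb B^*$ independent of the data, such that*
$$\|B_n-\mathbb B\|_\infty\prec n^{-1/2},\qquad\|B_n^*-\lambda\mathbb B^*\|_\infty\prec n^{-1/2}.$$

Let $Q_{n,\lambda}(C)$ denote the law of $\lambda^{-2}\Psi_n(\lambda\mathbb B)$.

**Theorem 2.3.** *For every copula $C$ and all $n\ge 8$,*
$$\Delta\big(P_n(C),Q_{n,1}(C)\big)+\mathbb E\,\Delta\big(P_n^*,Q_{n,\lambda}(C)\big)\le K\frac{(\log n)^K}{\sqrt n}. \tag{3}$$
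*In particular, the resampling bootstrap and the direct multiplier bootstrap with $\tau=\mu$ satisfy*
$$\sup_C\mathcal R_n(P_n^*,C)\le K\frac{(\log n)^K}{\sqrt n},$$
*where the supremum is over all $d$-variate copulas.*

**Proof.** By (2), $|\Psi_n(f)-\Psi_n(g)|\le(d+1)^2\|f-g\|_\infty(\|f\|_\infty+\|g\|_\infty)$. Since $\|\mathbb B\|_\infty\prec1$, the two propositions give
$$L_n-\Psi_n(\mathbb B)\prec n^{-1/2},\qquad L_n^*-\lambda^{-2}\Psi_n(\lambda\mathbb B^*)\prec n^{-1/2}. \tag{4}$$
As $\mathbb B^*$ is independent of the data, (3) follows. □

The condition $\tau=\mu$ holds for exponential multipliers, for Poisson multipliers with mean one, and for the uniform distribution on $\{0,2\}$.

Theorem 2.3 bounds an absolute error. Coverage probabilities require in addition that $L_n$ does not degenerate, as it does under comonotonicity. A weak condition suffices.

**Corollary 2.4.** *Let $\lambda=1$ and let $q_n^*(\gamma)$ be the $\gamma$-quantile of $P_n^*$. If $C$ has a nonzero absolutely continuous component, there is a constant $K_C$, depending also on $C$, such that for $n\ge8$*
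$$\sup_{0<\gamma<1}\big|\mathbb P\big(L_n\le q_n^*(\gamma)\big)-\gamma\big|\le K_C\frac{(\log n)^K}{\sqrt n}.$$

**Proof.** We first show that $\Psi_n(\mathbb B)$ has a density bounded uniformly in $n$. Choose a set $E$ of positive Lebesgue measure which carries no singular mass and on which the density of $C$ is bounded away from zero. By the density theorem, $E$ fills more than a fraction $1-2^{-d}$ of some cube, of side $2a$ say. Hence the lowest subcube of side $a$ contains disjoint sets $E_1,E_2$ of positive measure with $E_j+ae\subset E$ for all $e\in\{0,1\}^d$.

Let $\nu_j$ be the sum of the Lebesgue measures on the sets $E_j+ae$, taken with signs $(-1)^{e_1+\dots+e_d}$. All one-dimensional margins of $\nu_j$ vanish. After rescaling, the functions $d\nu_j/dC$ are orthonormal in $L^2(C)$ and have mean zero. With $H_j(x)=\nu_j([0,x])$ we can therefore write
$$\mathbb B=N_1H_1+N_2H_2+\mathbb B^\circ,$$
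where $N_1,N_2,\mathbb B^\circ$ are independent and the $N_j$ are standard normal. The margins of $H_j$ vanish, so $A_n\mathbb B=N_1H_1+N_2H_2+A_n\mathbb B^\circ$.

Given $\mathbb B^\circ$, the variable $\Psi_n(\mathbb B)$ is thus a quadratic polynomial in $(N_1,N_2)$. Its leading part is the nonsingular Gram matrix $G$ of $H_1,H_2$ in $L^2(dx)$. The preimage of an interval of length $t$ has area at most $\pi t/\sqrt{\det G}$, so the density is at most $1/(2\sqrt{\det G})$.

Let $H$ be the distribution function of $\Psi_n(\mathbb B)$ and $\eta=K_C(\log n)^K/\sqrt n$. By (4), the distribution function of $L_n$ is uniformly within $\eta$ of $H$. By (4) and Markov's inequality, so is that of $P_n^*$ with probability at least $1-1/n$. On this event $q_n^*(\gamma)$ lies between the $(\gamma-\eta)$- and $(\gamma+\eta)$-quantiles of $H$. The coverage error is therefore at most $2\eta+1/n$. □

## 3 Lower bounds

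If $C$ has continuous partial derivatives, dominated convergence gives $\Psi_n(\mathbb B)\to\int\mathbb G_C^2$, where
$$\mathbb G_C(x)=\mathbb B(x)-\sum_p\partial_pC(x)\mathbb B_p(x_p).$$
By (3) we recover the known weak limit of $L_n$. We use it to show that the exponent in Theorem 2.3 cannot be improved, even under parametric assumptions.

**Theorem 3.1.** *There are a one-parameter family $\mathcal C$ of $d$-variate copulas with infinitely differentiable densities and a constant $c>0$ such that, for all large $n$, every estimator $\hat P$ satisfies*
$$\sup_{C\in\mathcal C}\mathcal R_n(\hat P,C)\ge c\,n^{-1/2}.$$

**Proof.** Let $D$ be the law of the vector with coordinates $V+Z_p \bmod 1$. Here $V$ is uniform, and the $Z_p$ are independent of each other and of $V$, with a smooth density supported in $[-\delta,\delta]$. Then $D$ is a copula with a smooth density.

Suppose $u\in(0,1)^d$ has distinct coordinates, the smallest being $u_p$. For small $\delta$ we have $\partial_pD(u)=1$ and the other partial derivatives vanish. Hence $\operatorname{Var}\mathbb G_D(u)\le u_p-D(u)\le2\delta$. By dominated convergence we can fix $\delta$ with $\mathbb E\int\mathbb G_D^2<\mathbb E\int\mathbb G_\Pi^2$, where $\Pi$ is the independence copula. Then $\Delta(P_n(\Pi),P_n(D))\ge c_0>0$ for large $n$.

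Let $\mathcal C$ consist of $C_\theta=\Pi\cos^2\theta+D\sin^2\theta$, $0\le\theta\le\pi/2$. Divide the parameter interval into $m=\lceil4\sqrt n\rceil$ equal parts. For two neighboring division points we must have $\Delta(P_n(C_\theta),P_n(C_{\theta'}))\ge c_0/m$. The Hellinger affinity of the corresponding samples is at least $\cos^n(\theta-\theta')\ge0.9$, so their total variation distance is at most $1/2$. By Le Cam's two-point inequality, one of the two risks is at least $c_0/(4m)$. □

For the rest of this section let $d=2$. Let $\mathcal I$ be the set of infinitely divisible laws on $[0,\infty)$. It is weakly closed and contains the law of $\int\mathbb G^2$ for every centered Gaussian element $\mathbb G$ of $L^2$. By the Lévy–Khintchine formula, the Laplace transform of a law in $\mathcal I$ has no zero in $\{\operatorname{Re}z>0\}$.

**Theorem 3.2.** *Let $d=2$, and let $e_n(C)$ be any one of the following quantities:*

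1. *the distance $\Delta(P_n(C),\mathcal I)$;*
2. *the risk $\mathcal R_n(P_n^{pdm},C)$, for arbitrary bounded derivative estimators;*
3. *the risk $\mathcal R_n(P_n^*,C)$ of a direct multiplier bootstrap with $\tau\ne\mu$.*

*Then the following statements hold.*

*(a) There are copulas $C^{(n)}$ with infinitely differentiable densities taking values in $[1/2,3/2]$ such that $\liminf_n e_n(C^{(n)})>0$.*

*(b) For every positive sequence $\varepsilon_n\to0$ there is one copula $C$, with a continuous density on $[0,1]^2$ taking values in $[1/2,3/2]$, such that $e_n(C)\ge\varepsilon_n$ for infinitely many $n$.*

*In case 2 the copulas do not depend on the derivative estimators.*

The copula in (b) has continuous partial derivatives on $[0,1]^2$. It thus satisfies the assumptions of Bücher and Dette (2010), and their consistency result for $\tau\neq\mu$ admits no rate at all.

For the construction put $\psi(v)=v(1-v)$ and
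$$C_S(u,v)=uv+S(u)\psi(v),\qquad S\in C^1[0,1],\quad S(0)=S(1)=0,\quad\|S'\|_\infty\le1/2 .$$
This is a copula with density $1+S'(u)(1-2v)$. We add to $S$ a small oscillation with wavelength of order $n^{-1/2}$.

**Lemma 3.3.** *Suppose that $S$ vanishes on an open interval $I\subset(0,1)$, and let $0<\eta\le1/2$. There are smooth functions $S_n$, compactly supported in $I$ and with $\|S_n'\|_\infty\le\eta$, such that $Q_{n,\lambda}(C_{S+S_n})$ converges weakly to a law $Q_\lambda$ for every $\lambda>0$. Moreover, $Q_1\notin\mathcal I$, and $Q_\lambda\ne Q_1$ for $\lambda\ne1$.*

**Proof.** *Step 1: the limit.* Let $\varphi$ be smooth, nonconstant and $1$-periodic. Let $\chi$ be smooth and compactly supported in $I$, with $\int\chi^2=1$. For $\kappa,\delta>0$ set
$$S_n(u)=\delta n^{-1/2}\chi(u)\varphi(\kappa\sqrt n\,u).$$
We choose $\varphi,\kappa,\chi$ first and $\delta$ last, so that $\|S_n'\|_\infty\le\eta$ can be ensured for all $n$.

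Let $f^{(n)}\to f$ uniformly with $f$ continuous, and write $\Phi'f=f-\partial_1C_S\,f_1-\partial_2C_S\,f_2$. For the map $A_n$ belonging to $C_{S+S_n}$ we have, boundedly and pointwise on $(0,1)^2$,
$$A_nf^{(n)}(u,v)=\Phi'f(u,v)-\delta\chi(u)\psi(v)\big\{\varphi(\kappa\sqrt nu+\kappa f_1(u))-\varphi(\kappa\sqrt nu)\big\}+o(1).$$
Square, integrate and average over the fast periodic variable. The cross term vanishes in the limit, and
$$\Psi_n(f^{(n)})\to\int(\Phi'f)^2+\varepsilon V(f_1),\qquad V(b)=\int\chi^2(u)\varrho(\kappa b(u))\,du .$$
Here $\varepsilon=\delta^2\int\psi^2$ and
$$\varrho(t)=\int_0^1\{\varphi(\theta+t)-\varphi(\theta)\}^2d\theta=\sum_{m\ge1}a_m(1-\cos2\pi mt),\qquad a_m\ge0,\quad0<\sum_m a_m<\infty .$$

The $C_{S+S_n}$-Brownian bridges converge weakly to a $C_S$-Brownian bridge $\mathbb B$. Indeed, the covariances converge, and the variance of an increment is at most $|x-y|_1$ for every copula. Put $b=\mathbb B(\cdot,1)$, $\mathbb G=\Phi'\mathbb B$ and $L=\int\mathbb G^2$. By the extended continuous mapping theorem, $Q_\lambda$ exists and is the law of
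$$L+\varepsilon\lambda^{-2}V(\lambda b).$$
The function $\lambda^{-2}\mathbb E\{1-\cos(\lambda tb(u))\}=\lambda^{-2}\{1-e^{-\lambda^2t^2u(1-u)/2}\}$ is strictly decreasing in $\lambda$ for $t\neq 0$ and $0<u<1$. So the laws $Q_\lambda$ have distinct means.

*Step 2: a part of $b$ which is independent of $L$.* Use the Karhunen–Loève expansion of $\mathbb G$ to write $L=\sum_k\sigma_k^2N_k^2$ with $\sigma_k>0$. Decompose $b(u)=b^\perp(u)+\sum_kc_k(u)N_k$, where the Gaussian process $b^\perp$ is independent of the $N_k$. Fix $u_0\in I$. We claim that $\operatorname{Var}b^\perp(u_0)>0$.

We have $\mathbb G(x)=\int\iota_x\,d\mathbb B$ with
$$\iota_x(s)=\mathbb I\{s\le x\}-\partial_1C_S(x)\mathbb I\{s_1\le x_1\}-\partial_2C_S(x)\mathbb I\{s_2\le x_2\}.$$
Under $C_S$, the conditional mean of $\iota_x(s)$ given $s_1=t\in I$ equals
$$-\mathbb I\{t\le x_1\}S'(x_1)\psi(x_2)-x_2\,\partial_2C_S(x).$$
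This is constant in $t\in I$, because $S'(x_1)=0$ if $x_1\in I$. Hence $\int h\,db$ is uncorrelated with $\mathbb G$ for every bounded $h$ supported in $I$ with $\int h=0$. Its covariance with $b^\perp(u_0)$ therefore equals its covariance with $b(u_0)$, which is $\int_0^{u_0}h$. This can be nonzero, and the claim follows.

*Step 3: a zero of a Laplace transform.* Let $\varphi_0$ be the periodic extension of $\sqrt2\,\mathbb I_{[0,1/4]}$. The corresponding function $\varrho_0$ equals $\min(4|t|,1)$ for $|t|\le1/2$. For $\Theta$ uniform on $[0,1]$ this gives
$$\mathbb Ee^{-z\varrho_0(\Theta)}=\frac{e^{-z}}{2z}\,(e^z+z-1).$$
By Hadamard's factorization theorem, $e^z+z-1$ has infinitely many zeros. They satisfy $e^{\operatorname{Re}z}=|1-z|$, so those with $|z|>2$ have positive real part.

As $\chi^2$ concentrates at $u_0$, the variable $V(b^\perp)$ tends to $\varrho(\kappa b^\perp(u_0))$ in probability. As $\kappa\to\infty$, the latter tends in law to $\varrho(\Theta)$, by Step 2. As $\varphi\to\varphi_0$ in $L^2[0,1]$, we have $\varrho\to\varrho_0$ uniformly. All these variables are uniformly bounded, so their Laplace transforms converge locally uniformly. By Hurwitz's theorem we can fix $\varphi$, then $\kappa$, then $\chi$, such that
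$$h_0(z)=\mathbb Ee^{-zV(b^\perp)}$$
has a zero with positive real part.

*Step 4: transfer to $Q_1$.* For $\operatorname{Re}z>0$ define
$$h_\varepsilon(z)=\frac{\mathbb E\exp\{-(z/\varepsilon)(L+\varepsilon V(b))\}}{\mathbb E\exp\{-(z/\varepsilon)L\}} .$$
Let $Y=Y^\perp+\sum_ky_kN_k$ be a finite linear combination of values of $b$, decomposed as in Step 2. For $\operatorname{Re}w>0$, Gaussian integration gives
$$\frac{\mathbb Ee^{-wL+iY}}{\mathbb Ee^{-wL}}=\mathbb Ee^{iY^\perp}\exp\Big(-\frac12\sum_k\frac{y_k^2}{1+2w\sigma_k^2}\Big).$$
This has modulus at most one and tends to $\mathbb Ee^{iY^\perp}$ as $|w|\to\infty$.

By the Fourier series of $\varrho$ and the exponential series, $e^{-zV(b)}$ is an integral of such variables $e^{iY}$ against a complex measure of total variation at most $\exp(2|z|\sum_m a_m)$. Hence the $h_\varepsilon$ are locally uniformly bounded and converge pointwise to $h_0$ as $\varepsilon\to0$. By the theorems of Vitali and Hurwitz, $h_\varepsilon$ has a zero with positive real part for all small $\varepsilon$. For small $\delta$ the Laplace transform of $Q_1$ therefore has such a zero, and $Q_1\notin\mathcal I$. □

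**Proof of Theorem 3.2.** Consider cases 1 and 3. Since (3) is uniform in $C$, Lemma 3.3 shows that $e_n(C_{S+S_n})$ converges to $\Delta(Q_1,\mathcal I)>0$ and to $\Delta(Q_\lambda,Q_1)>0$, respectively. Taking $S=0$ and $I=(0,1)$ proves (a).

For (b), start with $S^{(0)}=0$. Given $S^{(j-1)}$ and $n_1<\dots<n_{j-1}$, apply the lemma with
$$I=(2^{-j-1},2^{-j}),\qquad\eta=2^{-j}\min\big(1,\ \varepsilon_{n_1}/n_1,\dots,\varepsilon_{n_{j-1}}/n_{j-1}\big).$$
The resulting limit is positive. So we can choose $n_j>n_{j-1}$ such that $S^{(j)}=S^{(j-1)}+S_{n_j}$ satisfies $e_{n_j}(C_{S^{(j)}})\ge5\varepsilon_{n_j}$.

The functions $S^{(j)}$ converge in $C^1[0,1]$ to some $S$ with $\|S'\|_\infty\le1/2$. The densities of $C_S$ and $C_{S^{(j)}}$ differ by at most $\varepsilon_{n_j}/n_j$. The laws of samples of size $n_j$ are thus within total variation distance $\varepsilon_{n_j}$, and the two values of $e_{n_j}$ differ by at most $4\varepsilon_{n_j}$. Hence $e_{n_j}(C_S)\ge\varepsilon_{n_j}$ for all $j$.

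In case 2, replace $\lambda^{-1}B_n^*$ by $\mathbb B^*$ in the definition of (1). By Proposition 2.2 this changes $L_n^{pdm}$ by $O_\prec(n^{-1/2})$, with a constant that also depends on the bound for the estimators. Given the data, the new statistic is the squared norm of a centered Gaussian element of $L^2$. Therefore, uniformly in $C$,
$$\mathcal R_n(P_n^{pdm},C)\ge\Delta(P_n(C),\mathcal I)-O\big((\log n)^Kn^{-1/2}\big).$$
Both assertions now follow from case 1, applied in (b) to the sequence $\varepsilon_n+n^{-1/4}$. □

**Remark 3.4.** These results do not contradict the simulations of Bücher and Dette (2010). Those concern four fixed copulas and $n\le200$, where constants matter, while Theorems 2.3 and 3.2 compare the guarantees of the methods. We have not optimized the power of $\log n$, and we make no claim about the Kolmogorov–Smirnov statistic.

## 4 Proofs of Propositions 2.1 and 2.2

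Bounds involving points of $[0,1]^d$ are understood to hold for the supremum over these points. The event $\{\bar\xi_n<1/2\}$ has probability at most $e^{-cn}$, so its indicator is $\prec n^{-m}$ for every fixed $m$. We ignore it from now on. For multiplier weights,
$$B_n^*(x)=\frac1{\bar\xi_n\sqrt n}\sum_{i=1}^n(\xi_i-1)\big(\mathbb I\{U_i\le x\}-F_n(x)\big). \tag{5}$$

For both kinds of weights $\max_iw_i\prec1$, and every coordinate slab of width $t$ contains $O_\prec(nt+1)$ observations. Apply Bernstein's inequality to all pairs of points in a grid of mesh $1/n$, conditionally on the data in the case of $B_n^*$. This gives a variable $1\le\Lambda\prec1$ with
$$|B(x)-B(\tilde x)|\le\Lambda\big(|x-\tilde x|^{1/2}+n^{-1/2}\big)\qquad\text{for all }x,\tilde x\text{ and }B\in\{B_n,B_n^*\}. \tag{6}$$

Put $T_p(t)=t+n^{-1/2}B_{np}^*(t)$, and let $H$ be one of $F_{np},F_{np}^*,T_p$. Then $H$ is right-continuous with $H(0)=0$ and $H(1)=1$. By (6) its jumps are at most $2\Lambda/n$ in size, and
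$$H(\tilde t)-H(t)\ge(\tilde t-t)/2-4\Lambda^2/n\qquad\text{for }t\le\tilde t.$$
Consequently, for $s,t\in[0,1]$,
$$|H(H^-(s))-s|\le2\Lambda/n,\qquad|t-H^-(s)|\le2|H(t)-s|+12\Lambda^2/n. \tag{7}$$
Moreover, $\{t:H(t)\ge s\}$ differs from $[H^-(s),1]$ by a set of measure $O_\prec(1/n)$.

We call the $2n$ independent variables $U_i$ and $\xi_i$ (or $J_i$) the *inputs*. In this section a prime denotes the value of a quantity after one input has been replaced by an independent copy. A random function $k$ is *stable* if, uniformly in the choice of this input,
$$\|k\|_\infty\prec1,\qquad\|k-k'\|_\infty\prec n^{-1/2}.$$
Replacing an input changes $F_n$ and $F_n^*$ by $O_\prec(1/n)$ in total variation. Hence $B_n$ and $B_n^*$ are stable, and by (2) so are $A_nB_n$ and $A_nB_n^*$.

The next lemma says that a stable function can be integrated against $B_n$ or $B_n^*$ almost as if it were deterministic. It is a moment version of the bounds for uniformly stable learning algorithms of Feldman and Vondrák (2019). The proof follows Bousquet, Klochkov and Zhivotovskiy (2020).

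**Lemma 4.1.** *If $k$ is stable, then $\int k\,dB_n\prec1$ and $\int k\,dB_n^*\prec1$.*

**Proof.** Let $V_1,\dots,V_n$ be $n$ of the inputs, and let $\mathbb E_j$ integrate out $V_j$. Suppose that $Y_1,\dots,Y_n$ are functions of the inputs with
$$\|Y_i\|_q\le M,\qquad\|\mathbb E_iY_i\|_q\le\delta,\qquad\|Y_i-\mathbb E_jY_i\|_q\le\delta\quad(j\ne i).$$
We claim that
$$\Big\|\sum_iY_i\Big\|_q\le K\big(M\sqrt{qn}+qn\delta\log n\big). \tag{8}$$
Subtracting $\mathbb E_iY_i$ and adding zero terms, we may assume that $\mathbb E_iY_i=0$ and $n=2^m$. Let $Y_i^l$ arise from $Y_i$ by integrating out all $V_j$ with $j\ne i$ in the dyadic block of length $2^l$ containing $i$. We use the inequality $\|\sum D_j\|_q^2\le q\sum\|D_j\|_q^2$ for martingale differences and $q\ge2$ [Rio (2009)].

The difference $Y_i^l-Y_i^{l+1}$ is a sum of $2^l$ martingale differences of norm at most $\delta$. Its norm is therefore at most $\delta\sqrt{q2^l}$. As $i$ runs through one block of length $2^l$, these differences are independent and centered given all inputs outside the block. Their sum thus has norm at most $q2^l\delta$. Summing over blocks and levels gives $qn\delta m$. Finally, the $Y_i^m$ are martingale differences, and their sum has norm at most $M\sqrt{qn}$. This proves (8).

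Now take $(V_i,Y_i)$ to be one of
$$\Big(U_i,\ k(U_i)-\!\int\! k\,dC\Big),\quad\Big(J_i,\ k(U_{J_i})-\!\int\! k\,dF_n\Big),\quad\Big(\xi_i,\ (\xi_i-1)\Big\{k(U_i)-\!\int\! k\,dF_n\Big\}\Big).$$
In each case $\mathbb E_iY_i$ would vanish if $k$ were replaced by the function $k'$ obtained by resampling $V_i$. Stability therefore gives the hypotheses of (8) with $M=Kq^K$ and $\delta=Kq^Kn^{-1/2}$. Together with (5) this proves the lemma. □

**Proof of Proposition 2.1.** *Step 1: change of variables.* Put $g=A_nB_n^*$, $T(x)=(T_p(x_p))_p$ and $y(x)=(F_{np}^-(F_{np}^*(x_p)))_p$. Define
$$g^*(x)=\sqrt n\big\{F_n^*(x)-C_n(F_{n1}^*(x_1),\dots,F_{nd}^*(x_d))\big\}=\sqrt n\{F_n^*(x)-F_n(y(x))\}.$$
Then
$$e(x):=g(x)-g^*(x)=\sqrt n\{F_n(y(x))-C(T(x))\}-B_n(x). \tag{9}$$
By (7), $y_p-x_p\prec n^{-1/2}$ and $F_{np}(y_p)=F_{np}^*(x_p)+O_\prec(1/n)$. With (6) this yields
$$y_p-T_p(x_p)=n^{-1/2}\{B_{np}(x_p)-B_{np}(y_p)\}+O_\prec(1/n)\prec n^{-3/4}.$$
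Since $e=\sqrt n\{C(y)-C(T)\}+B_n(y)-B_n(x)$, we obtain $\|e\|_\infty\prec n^{-1/4}$.

We have $|C_n(u)-C_n(\tilde u)|\le|u-\tilde u|_1+d/n$. Also $\|C_n-C_n'\|_\infty\le K/n$, because replacing an observation shifts the other ranks by at most one. Hence $g^*$ is stable. The substitution $x_p=F_{np}^{*-}(u_p)$ and (7) give
$$\lambda^2L_n^*=\int g^*(x)^2\,dF_{n1}^*(x_1)\cdots dF_{nd}^*(x_d)+O_\prec(n^{-1/2}).$$
Replace the measures $F_{np}^*$ by Lebesgue measure one at a time. Each replacement produces an error $n^{-1/2}\int k\,d(B_n+B_n^*)$, where $k$ is the integral of $(g^*)^2$ over the other coordinates. This function is stable, so Lemma 4.1 gives $\lambda^2L_n^*=\int(g^*)^2dx+O_\prec(n^{-1/2})$.

The same argument applies to $L_n$ and the stable function
$$A_nB_n(x)=\sqrt n\{F_n(x)-C(F_{n1}(x_1),\dots,F_{nd}(x_d))\}.$$
It proves the first assertion. As $\int e^2\prec n^{-1/2}$, the second assertion follows once we show that
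$$\int ge\,dx\prec n^{-1/2}. \tag{10}$$

*Step 2: Fubini's theorem.* Define
$$\Gamma(r)=\int_{[0,1]^d} g(x)\mathbb I\{x\ge r\}\,dx,\qquad r_p=F_{np}^{*-}\circ F_{np},\qquad \rho_p=T_p^-,$$
and write $r(s)=(r_p(s_p))_p$ and $\rho(s)=(\rho_p(s_p))_p$. By (7), both maps are within $O_\prec(n^{-1/2})$ of the identity, and
$$\|r-r'\|_\infty+\|\rho-\rho'\|_\infty\prec1/n. \tag{11}$$

The conditions $y_p(x)\ge s_p$ and $x_p\ge r_p(s_p)$ are equivalent unless $|F_{np}^*(x_p)-F_{np}(s_p)|\le1/n$. By (7) this exception concerns a set of $x_p$ of measure $O_\prec(1/n)$. The conditions $T_p(x_p)\ge s_p$ and $x_p\ge\rho_p(s_p)$ also agree outside such a set. Writing the three terms of (9) as integrals of indicators, we obtain
$$\int ge\,dx=\int\{\Gamma(r(s))-\Gamma(s)\}\,dB_n(s)+\sqrt n\int\{\Gamma(r(s))-\Gamma(\rho(s))\}\,dC(s)+O_\prec(n^{-1/2}). \tag{12}$$

The difference $\Gamma(r(s))-\Gamma(s)$ is an integral of $\pm g$ over a set of measure $O_\prec(n^{-1/2})$. By (11) and the stability of $g$, the function $\sqrt n\{\Gamma\circ r-\Gamma\}$ is stable. Lemma 4.1 shows that the first term in (12) is $O_\prec(n^{-1/2})$.

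*Step 3: the second term in (12).* By (7) we have $F_{np}^*(r_p)=F_{np}(s_p)+O_\prec(1/n)$ and $T_p(\rho_p)=s_p+O_\prec(1/n)$. Subtracting these equations gives
$$\sqrt n(r_p-\rho_p)=\{B_{np}(s_p)-B_{np}(r_p)\}-\{B_{np}^*(r_p)-B_{np}^*(\rho_p)\}+O_\prec(n^{-1/2}). \tag{13}$$
In particular, $r-\rho\prec n^{-3/4}$ by (6).

From (6) and the Lipschitz property of $C$ we get $|g(x)-g(\tilde x)|\prec\sqrt n|x-\tilde x|+n^{-1/2}$. The same bound holds for the partial derivatives of $\Gamma$, which we take in the version
$$\dot\Gamma_p(r)=-\int g(x_1,\dots,r_p,\dots,x_d)\prod_{j\ne p}\mathbb I\{x_j\ge r_j\}\,dx_j .$$
This has two consequences. First, $G_p=\dot\Gamma_p\circ\rho$ is stable, by (11). Second,
$$\Gamma(r(s))-\Gamma(\rho(s))=\sum_pG_p(s)\{r_p(s_p)-\rho_p(s_p)\}+O_\prec(1/n).$$
Now insert (13). Up to $O_\prec(n^{-1/2})$, the second term in (12) is a sum of $2d$ terms $\pm n^{-1/2}\int k\,dB$, where $B\in\{B_n,B_n^*\}$ and
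$$k(t)=\sqrt n\int G_p(s)\big[\mathbb I\{t_p\le a(s_p)\}-\mathbb I\{t_p\le\tilde a(s_p)\}\big]\,dC(s),\qquad a,\tilde a\in\{\mathrm{id},r_p,\rho_p\}.$$

It remains to check that $k$ is stable. The bracket vanishes unless $s_p-t_p=O_\prec(n^{-1/2})$, and $C$ has uniform margins. Hence $\|k\|_\infty\prec1$, and replacing $G_p$ by $G_p'$ changes $k$ by $O_\prec(n^{-1/2})$.

By (11), replacing $a$ by $a'$ affects only those $s_p$ with $a(s_p)=t_p+O_\prec(1/n)$. For $a=\rho_p$ this forces $s_p=T_p(t_p)+O_\prec(1/n)$, by (6) and (7). For $a=r_p$ it forces $F_{np}(s_p)=F_{np}^*(t_p)+O_\prec(1/n)$, and thus $s_p=y_p(t)+O_\prec(1/n)$. In both cases the affected set has $C$-measure $O_\prec(1/n)$, and the same holds for $\tilde a$. So $k$ is stable, and Lemma 4.1 proves (10). □

For Proposition 2.2 we use the martingale embedding coupling of Eldan, Mikulincer and Zhai (2020), estimating its error in each direction instead of in the Euclidean norm. Related dimension-free couplings are given by Ruan (2026) and Fang, Su, Wang and Wang (2026). We include a proof of the version we need.

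**Lemma 4.2.** *Let $q\ge\log n\ge2$ and $v\in\mathbb R^N$. The following bounds hold with an absolute constant $K$.*

*(a) If $\hat M$ is the mean of $n$ independent symmetric matrices $0\preceq M_i\preceq I$ and $M=\mathbb E\hat M$, then*
$$\big\|\,|(\hat M^{1/2}-M^{1/2})v|\,\big\|_q\le Kq^2|v|\,n^{-1/2}.$$

*(b) Let $Y_1,\dots,Y_n$ be independent, centered, finitely supported vectors with $|Y_i|\le1$, and put $Y=n^{-1/2}\sum_i Y_i$. There is a coupling of $Y$ with a centered Gaussian vector $Z$ of the same covariance, not depending on $q$ or $v$, such that*
$$\|\langle Y-Z,v\rangle\|_q\le Kq^4|v|\,n^{-1/2}.$$

**Proof.** (a) Put $R=(M+I/n)^{1/2}$ and $\hat R=(\hat M+I/n)^{1/2}$. These matrices differ from $M^{1/2}$ and $\hat M^{1/2}$ by at most $n^{-1/2}$ in norm. From $\hat R(\hat R-R)+(\hat R-R)R=\hat M-M$ we get
$$\hat R-R=\int_0^\infty e^{-t\hat R}(\hat M-M)e^{-tR}\,dt .$$
For independent centered vectors with $|X_i|\le c$, the $L^q$ norm of $|\sum X_i|$ is at most $Kq\{(\sum\mathbb E|X_i|^2)^{1/2}+c\}$ [Pinelis (1994)]. Since $M_i^2\preceq M_i$, this gives, for fixed $w$,
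$$\big\|\,|(\hat M-M)w|\,\big\|_q\le Kq\big(n^{-1/2}|M^{1/2}w|+n^{-1}|w|\big)\le Kqn^{-1/2}|Rw| .$$
Take $w=e^{-tR}v$ and use $\|e^{-t\hat R}\|\le1$. The spectrum of $R$ lies in $[n^{-1/2},\sqrt2]$, so $\int_0^\infty\|Re^{-tR}\|\,dt\le K\log n$. This proves (a).

(b) A centered law with finite support is a mixture of centered laws on affinely independent subsets of its support. Choose such a simplex at time zero. Run a Brownian motion in it from the origin, and continue within each face that is hit, until a vertex is reached. By uniqueness of barycentric coordinates, the endpoint has the prescribed law. We may thus write $Y_i=\int_0^\infty P_t^i\,dW_t^i$, independently over $i$, where the $P_t^i$ are orthogonal projections which are nonzero exactly until a stopping time $\zeta_i$. By Itô's isometry the conditional expectation of the remaining time is always at most one. Hence $\mathbb P(\zeta_i>t)\le2^{1-t/2}$.

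Put $\hat M_t=n^{-1}\sum_iP_t^i$ and $M_t=\mathbb E\hat M_t$. On an extended space, $Y=\int_0^\infty\hat M_t^{1/2}dW_t$ for a Brownian motion $W$. The vector $Z=\int_0^\infty M_t^{1/2}dW_t$ is Gaussian with the covariance of $Y$. By the Burkholder–Davis–Gundy and Minkowski inequalities,
$$\|\langle Y-Z,v\rangle\|_q^2\le Kq\int_0^\infty\big\|\,|(\hat M_t^{1/2}-M_t^{1/2})v|\,\big\|_q^2\,dt .$$
For $t\le 2q\log n$ use (a). For larger $t$ the integrand is at most $4|v|^2(n2^{1-t/2})^{2/q}$, whose integral over this range is at most $Kq|v|^2/n$. □

**Proof of Proposition 2.2.** Choose $m$ with $n\le2^m<2n$. Let $a(s)$ be the vector of the indicators at $s$ of all products of $d$ dyadic intervals $(j2^{-l},(j+1)2^{-l}]\subset(0,1]$ with $0\le l\le m$. For $x$ in the grid of mesh $2^{-m}$, the standard dyadic decomposition of $(0,x]$ gives
$$\mathbb I\{s\le x\}=\langle a(s),v_x\rangle\quad\text{for }s\in(0,1]^d,\qquad|a(s)|^2\le(m+1)^d,\quad|v_x|^2\le(m+1)^d .$$
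The oscillations of $B_n$ and $B_n^*$ over grid cells are $O_\prec(n^{-1/2})$ by (6). The same holds for a $C$-Brownian bridge, by Dudley's bound and Gaussian concentration. It therefore suffices to construct the couplings on the grid, and then to extend the Gaussian fields by their conditional laws.

Let $\Sigma=\operatorname{Cov}a(U_1)$. If $Z\sim\mathcal N(0,\Sigma)$, then $\langle Z,v_x\rangle$ is a $C$-Brownian bridge on the grid. Lemma 4.2(b), applied to the rescaled vectors $a(U_i)-\mathbb Ea(U_1)$, thus gives the assertion for $B_n$.

For $B_n^*$ we condition on the data, and let $\bar a$ be the mean of the $a(U_i)$. For resampling take $Y_i=a(U_{J_i})-\bar a$. For multipliers, truncate $\xi_i$ at $K\log n$, round to a multiple of $1/n$ and standardize. For large $n$ this gives finitely supported variables $\tilde\xi_i$ with mean zero and variance one such that
$$|\tilde\xi_i|\le K\log n,\qquad\sum_i|\xi_i-1-\lambda\tilde\xi_i|\prec1.$$
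Take $Y_i=\tilde\xi_i(a(U_i)-\bar a)$. By (5) and $\bar\xi_n-1\prec n^{-1/2}$, in both cases
$$B_n^*(x)=\lambda\langle Y,v_x\rangle+O_\prec(n^{-1/2}).$$

The conditional covariance of $Y$ is the sample covariance of the $a(U_i)$. By Lemma 4.2(b), after rescaling, we may replace $Y$ by a conditionally Gaussian vector with this covariance. Add to it $N_0(\bar a-\mathbb Ea(U_1))$, with $N_0$ an independent standard normal variable. This changes the value at $x$ by $N_0(F_n-C)(x)\prec n^{-1/2}$. The result can be written as $\tilde\Sigma^{1/2}W$, where
$$\tilde\Sigma=\frac1n\sum_i\big(a(U_i)-\mathbb Ea(U_1)\big)^{\otimes2}$$
and $W$ is standard normal given the data, hence independent of them. Since $\mathbb E\tilde\Sigma=\Sigma$, Lemma 4.2(a), again after rescaling, yields
$$\langle(\tilde\Sigma^{1/2}-\Sigma^{1/2})W,v_x\rangle\prec n^{-1/2}.$$
Setting $\mathbb B^*(x)=\langle\Sigma^{1/2}W,v_x\rangle$ completes the proof. □
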